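\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}\def\s{\mathcal}
\def\Cov{\mathrm{Cov}}\def\Var{\mathrm{Var}}\def\Id{\mathrm{Id}}
\begin{document}
\begin{center}
{\Large\bf Discretization versus Monte Carlo: Minimax errors of Bayesian computation in high dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}\noindent{\bf Abstract}\quad Discretization approximation replaces a posterior distribution with weighted points computed from values of the unnormalized density. We determine how accurate this method, or any other method based on such values, can be in high dimensions. Consider a smooth concentrated posterior with $d$ parameters and $n$ observations, where $d\leqslant cn$, and a budget of $M$ density values, where $Cd^L\leqslant M\leqslant cd^{L+1}$. We prove that the minimax error of deterministic algorithms for the posterior mean has exact order $(d/n)^L$, with constants independent of $d$, $n$, and $M$. For randomized algorithms the exact order is $(d/n)^L\sqrt{d/M}$. For $L\geqslant2$, the deterministic minimax errors for a marginal distribution function and for the log marginal likelihood have orders $\min\{1,\sqrt n(d/n)^L\}$ and $n(d/n)^L$. The upper bounds are attained by moving a sparse grid along Hamiltonian trajectories. It follows that, when $n=d^\gamma$, a deterministic method can outperform $M$ independent posterior draws at some polynomial budget $M\geqslant d$ if and only if $\gamma>3/2$.

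\vspace{1cm}\noindent{\bf KEY WORDS:} Hamiltonian dynamics; information-based complexity; Laplace approximation; minimax lower bound; sparse grid.

\section{Introduction}\label{sec:intro}

This paper concerns the cost of computing posterior quantities from evaluations of an unnormalized density. The usual tool is Monte Carlo (MC), whose error decreases like $1/\sqrt M$. Xiong (2025) advocated a deterministic alternative, discretization approximation (DA), which places masses proportional to the density on quasi-Monte Carlo points. Its error is bounded by a multiple of the discrepancy of the points; see also Dick, Rudolf, and Zhu (2019). On the basis of this rate and of experiments with up to a thousand parameters, he argued that DA can be preferable to MC even in high dimensions. However, the constant in the bound involves the variation of the normalized density, which can grow rapidly with the dimension $d$ and the number $n$ of observations. The bound therefore does not tell us whether a deterministic method can compete with MC when both are large.

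Existing theory gives partial answers. For fixed $d$, the optimal deterministic and randomized rates of numerical integration go back to Bakhvalov (1959). Quadrature centered at the posterior mode has been analyzed as $n\to\infty$ by Schillings, Sprungk, and Wacker (2020) and Bilodeau, Stringer, and Tang (2024). Math\'e and Novak (2007) studied the complexity of integration with unnormalized densities, and Hinrichs, Novak, Ullrich et al. (2014) gave conditions for the curse of dimensionality in classes of smooth integrands.

For growing $d$, the closest results concern Laplace's method. The normal approximation requires $d^2\ll n$ in general (Katsevich 2023a), and its mean can be improved by a skewness correction (Katsevich 2023b). Katsevich and Katsevich (2026) constructed expansions of every order $L$. For posterior expectations, their expansion involves derivatives up to order $2L-1$, which have about $d^{2L-1}$ entries, and their error bound is $O(d^{L+1}/n^L)$. The lower bounds in these works concern particular approximations. To our knowledge, matching bounds over all algorithms have not been available.

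We establish such bounds for budgets that are polynomial in $d$. The deterministic minimax error is a staircase in $M$. With $O(d^L)$ density values, one discrete measure reproduces all smooth posterior expectations within $O((d/n)^L)$. No deterministic algorithm improves this order, even for the mean, until its budget reaches the order $d^{L+1}$. Randomization gains exactly a factor $\sqrt{d/M}$. We also find the exact deterministic orders for marginal distribution functions and marginal likelihoods. These results show that deterministic methods can overtake independent sampling precisely when $n$ exceeds $d^{3/2}$ by a power of $d$.

The upper bounds combine several known devices: sparse grids (Smolyak 1963; Novak and Ritter 1999), the anchored decomposition (Kuo, Sloan, Wasilkowski et al. 2010), cubature applied to the input of a dynamical system (Lyons and Victoir 2004), contraction and collocation for Hamiltonian MC (Chen and Vempala 2022; Lee, Song, and Vempala 2018), and multilevel MC (Giles 2008). The lower bounds start from the classical use of polynomials that vanish at the nodes (Stroud 1971). Squaring such a polynomial would defeat only $cd^L$ evaluations. The main new step is a family of $d$ polynomials, one for each coordinate of the mean, that defeats $cd^{L+1}$ evaluations and also yields the randomized bound.

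Section \ref{sec:method} constructs the approximation and states its error bounds. Section \ref{sec:lower} gives the minimax results, and Section \ref{sec:mc} compares them with MC. Section \ref{sec:dis} contains some discussion. All proofs are in the Appendix.

\section{Approximation in high dimensions}\label{sec:method}

\subsection{The setting}

Let the unnormalized posterior density be $f(x)=\exp\{-n\ell(x)\}$, $x\in\R^d$. Write $J(\ell)=\int f$, and let $\mu_f$ and $m(\ell)$ be the posterior distribution and its mean. We use $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm of a multilinear map, that is, its largest absolute value at unit vectors.

For an integer $s\geqslant3$, let $\s L_s$ consist of the continuous functions $\ell$ that are $s$ times continuously differentiable on the unit ball and satisfy
\begin{equation}\label{class}
\begin{gathered}
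\ell(0)=0,\qquad\nabla\ell(0)=0,\qquad\nabla^2\ell(0)=I_d,\\
\|D^j\ell(x)\|\leqslant1\quad(|x|\leqslant1,\ 3\leqslant j\leqslant s),\qquad
\ell(x)\geqslant|x|/4\quad(|x|\geqslant1).
\end{gathered}
\end{equation}
Conditions of this kind are standard in high-dimensional Laplace theory (Katsevich and Katsevich 2026). The first line says that the parameter has been standardized by the mode and the Hessian there. We do not count the cost of this exploration stage. Log-concavity is not assumed.

Let $\s G$ be the class of $C^{s-1}$ maps $g$ from $\R^d$ to any Euclidean space with $\|D^jg\|\leqslant1$ for $1\leqslant j\leqslant s-1$. It contains $g(x)=x$. Fix an integer $L\geqslant1$ and put
$$\delta=\sqrt{d/n},\qquad q=\min\{2L,\ s-1\}.$$
Thus $\delta^q=(d/n)^L$ when $s\geqslant2L+1$. Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on $L$ and $s$. The symbol $\asymp$ means equality up to such constants.

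\subsection{Population approximation}\label{subsec:pop}

The logarithm of the ratio of $f$ to its normal approximation can fluctuate by about $d/\sqrt n$, which makes reweighting unsuitable when $d^2\gg n$. We therefore pre-specify the weights and use the density to move the support points. There are three steps.

First fix a smooth $\chi:\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. With a small constant $r$ specified in the Appendix, set
\begin{equation}\label{u}u(x)=\chi(|x|^2/r^2)\left\{\ell(x)-|x|^2/2\right\}.\end{equation}
We compute $\nabla u$ by forward differences, at a cost of $d+1$ density values.

Next consider the trajectory $y''=-y-\nabla u(y)$ on $[0,\pi/2]$ with $y(0)=x$ and $y'(0)=z$. It satisfies
\begin{equation}\label{ode}y=y_0-\s K\nabla u(y),\qquad y_0(t)=x\cos t+z\sin t,\end{equation}
where $(\s K\phi)(t)=\int_0^t\sin(t-v)\phi(v)\,\mathrm dv$. Let $\s V_0=\mathrm{span}\{1,\cos,\sin\}$, and let $\s V_{j+1}$ be spanned by the products of $q$ elements of $\s V_j$ and their images under $\s K$. The space $\s V_{q+1}$ is finite-dimensional and depends only on $q$. Fix an operator $\s I_0$ that interpolates from this space at $\dim\s V_{q+1}$ nodes. For $l\geqslant1$ put $\s I_l=\s I_0+\s P_l(\Id-\s I_0)$, where $\s P_l$ is piecewise constant interpolation on $2^l$ equal intervals. For $l\geqslant0$ define
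\begin{equation}\label{picard}y_{j+1}=y_0-\s K\s I_l\nabla u(y_j),\qquad\Phi_l(x,z)=y_{q+l}(\pi/2).\end{equation}
Given $z_1,\ldots,z_{q+l}\in\R^d$, let
\begin{equation}\label{T}Y_{q+l}=0,\qquad Y_{i-1}=\Phi_l(Y_i,z_i),\qquad T_l(z_1,\ldots,z_{q+l})=Y_0.\end{equation}
One value of $T_l$ requires at most $C(l+1)^22^l$ gradients. The deterministic method uses only $T_0$.

Finally, for a function $F$ on $\R^{qd}$ and $S\subset\{1,\ldots,qd\}$, let
$$F_S=\prod_{i\in S}(\Id-O_i)\prod_{i\notin S}O_i\,F,$$
where $O_i$ sets the $i$th argument to zero. Let $Q_S$ be the product, over the coordinates in $S$, of the $q$-point Gauss--Hermite rule for $N(0,1/n)$. Define the sparse grid rule
\begin{equation}\label{Q}QF=\sum_{|S|\leqslant k}Q_SF_S=\sum_ip_iF(b_i),\qquad k=\left\lfloor\frac{q-1}2\right\rfloor\leqslant L-1.\end{equation}
It has at most $Cd^{L-1}$ nodes $b_i$, and its weights sum to one. Our support points are $a_i=T_0(b_i)$.

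\begin{theorem}\label{th:det}
Suppose $d\leqslant cn$ and $\ell\in\s L_s$. The support points are computed from at most $Cd^L$ density values, and
$$\sup_{g\in\s G}\left|\sum_ip_ig(a_i)-\int g\,\mathrm d\mu_f\right|\leqslant C\delta^q.$$
\end{theorem}

For $s\geqslant2L+1$ the bound is $C(d/n)^L$, which is smaller by a factor $d$ than the bound for the Laplace expansion quoted in Section \ref{sec:intro}. It is useful throughout the range $d\ll n$.

The weights $p_i$ can be negative. Requiring a discrete probability distribution does not change the number of density values needed. Indeed, such distributions approximate $\mu_f$ arbitrarily well over $\s G$, so some of them agree with our rule within $2C\delta^q$. Any of these has error at most $3C\delta^q$, and choosing one needs no further evaluations. We do not claim an efficient procedure for this choice.

\subsection{Sampling properties}

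The error in Theorem \ref{th:det} can be written as a sum of expectations of small random variables. Estimating them by sampling gives the following result.

\begin{theorem}\label{th:ran}
Suppose $d\leqslant cn$, $Cd^L\leqslant M\leqslant d^{L+1}$, and $\ell\in\s L_s$. From at most $M$ density values one can compute random points $\tilde a_i$ and real weights $\tilde p_i$ such that, for every $g\in\s G$,
$$\left\{E\left|\sum_i\tilde p_ig(\tilde a_i)-\int g\,\mathrm d\mu_f\right|^2\right\}^{1/2}\leqslant C\delta^q\sqrt{d/M}.$$
\end{theorem}

\section{Approximation by general algorithms}\label{sec:lower}

An algorithm with budget $M$ chooses pairs $(x_i,w_i)\in\R^d\times\R^d$ for $i=1,\ldots,M$. After each choice it observes $\ell(x_i)$ and, where it exists, the directional derivative $\partial_{w_i}\ell(x_i)$. Each choice, and the final output, may be any measurable function of the earlier observations. A randomized algorithm may also use independent random numbers. A full gradient counts as $d$ evaluations.

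This definition covers multi-stage DA, importance sampling, and Markov chain Monte Carlo. It also covers variational methods implemented through density and gradient values. Define
$$e_{\rm det}(M)=\inf\sup_{\ell\in\s L_s}|\hat m-m(\ell)|,\qquad
e_{\rm ran}(M)=\inf\sup_{\ell\in\s L_s}\left\{E|\hat m-m(\ell)|^2\right\}^{1/2},$$
where the infima are over deterministic and randomized algorithms with budget $M$, respectively.

\begin{theorem}\label{th:minimax}
Suppose $d\leqslant cn$ and $Cd^L\leqslant M\leqslant cd^{L+1}$. Then
$$e_{\rm det}(M)\asymp\left(\frac dn\right)^{\min\{L,\,(s-1)/2\}},\qquad
e_{\rm ran}(M)\asymp\left(\frac dn\right)^{\min\{L,\,(s-1)/2\}}\sqrt{\frac dM}.$$
The lower bounds hold for all $d\leqslant M\leqslant cd^{L+1}$.
\end{theorem}

The lower bounds use only infinitely differentiable functions whose Hessians have all eigenvalues in $[1/2,3/2]$. They are therefore not caused by multimodality or poor conditioning. For $s=3$, the theorem shows that the mode is rate optimal among all deterministic methods with polynomial budget. In that class, the condition $d^2\ll n$ for an error $o(1/\sqrt n)$ restricts every such method, not only Laplace's.

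Credible intervals and Bayes factors require two further quantities. Let $e_{\rm K}(M)$ be the deterministic minimax error, in Kolmogorov distance, for the marginal distribution of the first coordinate. Let $e_{\rm J}(M)$ be the deterministic minimax absolute error for $\log J(\ell)$.

\begin{theorem}\label{th:marg}
Suppose $L\geqslant2$, $s\geqslant2L+1$, $d\leqslant cn$, and $Cd^L\leqslant M\leqslant cd^{L+1}$. Then
$$e_{\rm K}(M)\asymp\min\left\{1,\ \sqrt n\,(d/n)^L\right\},\qquad e_{\rm J}(M)\asymp n\,(d/n)^L.$$
\end{theorem}

Since $\s L_s$ is invariant under rotations, the first result applies to any prescribed linear combination of the parameters. All our upper bounds need only $O(M/d)$ evaluations of $(\ell,\nabla\ell)$. Hence, if a full gradient is counted as one evaluation, the theorems hold with $M$ replaced by $dM$.

\section{Comparisons with Monte Carlo}\label{sec:mc}

As a benchmark we take the average of $M$ independent exact draws from $\mu_f$. Its worst-case root mean squared error over $\s L_s$ is $e_{\rm MC}(M)\asymp\delta/\sqrt M$. The lower bound is attained by the normal posterior, and the upper bound follows from (F2) and Lemma \ref{lem:loc} in the Appendix.

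Let $n=d^\gamma$ and $M=\lfloor d^\alpha\rfloor$, where $\gamma>1$ and $\alpha>1$ is not an integer. Suppose $s\geqslant2\lfloor\alpha\rfloor+1$. As $d\to\infty$, Theorem \ref{th:minimax} gives
\begin{equation}\label{ratio}
\frac{e_{\rm det}(M)}{e_{\rm MC}(M)}\asymp d^{\,\alpha/2-(\gamma-1)(\lfloor\alpha\rfloor-1/2)}.
\end{equation}
The lower bound in \eqref{ratio} holds for all $\alpha\geqslant1$ and $s\geqslant3$.

If $\gamma\leqslant3/2$, the exponent is at least $1/4$. Every deterministic algorithm then loses to independent sampling, in the worst case, at every polynomial budget $M\geqslant d$. If $\gamma>3/2$, the exponent is negative whenever $\alpha\geqslant3(\gamma-1)/(2\gamma-3)$, and the method of Section \ref{subsec:pop} wins. At the budgets $M=Cd^L$ the optimal deterministic error is of order $M^{-(\gamma-1)}$. Thus the rate $1/M$ associated with quasi-Monte Carlo is available, uniformly in the dimension, exactly when $\gamma\geqslant2$.

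We can also ask for the cost of computing the mean within $o(1/\sqrt n)$, a negligible fraction of a posterior standard deviation. For $1<\gamma\leqslant2$ and sufficiently large $s$, the necessary and sufficient deterministic budget has order
$$d^{\,\lfloor\gamma/(2\gamma-2)\rfloor+1}.$$
This is $d^2$ for $n=d^{1.5}$, $d^3$ for $n=d^{1.25}$, and $d^6$ for $n=d^{1.1}$. If $d/n$ is a small fixed constant, Theorem \ref{th:marg} shows that no deterministic algorithm with polynomial budget computes even one marginal distribution with vanishing worst-case error.

\section{Discussion}\label{sec:dis}

We have determined the accuracy attainable from polynomially many values of a smooth high-dimensional posterior density. Each factor $d$ in the budget reduces the deterministic error by a factor $d/n$, until the smoothness is exhausted. Xiong (2025) suggested combining DA with MC. Theorems \ref{th:ran} and \ref{th:minimax} show that one such combination is rate optimal among all algorithms.

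The results have several limitations. The constants may grow quickly with $L$, density values are assumed to be exact, and we have not tested the method numerically. The lower bounds do not apply to algorithms that use the algebraic form of a particular likelihood. In some models the derivative norms in \eqref{class} grow with $d$, and the thresholds may then differ. The randomized analogue of Theorem \ref{th:marg}, superpolynomial budgets, and efficient rules with positive weights remain to be studied.

\section*{Appendix}

Write $\|X\|_p=(E|X|^p)^{1/p}$. We use four standard facts.

(F1) Let $\mu$ have density proportional to $e^{-nV}$, with $\nabla^2V\succeq I/2$. Then
$$n|\Cov_\mu(\phi,\psi)|\leqslant2\|\nabla\phi\|_2\|\nabla\psi\|_2,\qquad
\mathrm{KL}(\nu\,|\,\mu)\leqslant\frac1n\int\left|\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu}\right|^2\mathrm d\nu.$$
These are the Poincar\'e and logarithmic Sobolev inequalities (Bakry, Gentil, and Ledoux 2014). By Pr\'ekopa's theorem, the marginals of $\mu$ satisfy the same convexity bound.

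(F2) If $X$ has density proportional to $e^{-nV}$ in dimension $d'\leqslant d$, and $\langle x,\nabla V(x)\rangle\geqslant|x|^2/4-\tau^2$, then $\|X\|_p\leqslant C_p(\delta+\tau)$. This follows by induction on even $p$ from the integration by parts identity $nE\{|X|^p\langle X,\nabla V(X)\rangle\}=(d'+p)E|X|^p$.

(F3) A tensor $N\in(\R^d)^{\otimes j}$ with independent standard normal entries satisfies $E\|N\|\leqslant C_j\sqrt d$ (Tomioka and Suzuki 2014). By Jensen's inequality, the same holds for any orthogonal projection of $N$.

(F4) For $G\sim N(0,I_d)$, the degree-$j$ Hermite component of $G^{\otimes j}$ has covariance $j!$ times the projection onto symmetric tensors. The space of symmetric tensors has dimension at least $d^j/j!$.

\medskip
In the upper bounds we treat $\nabla u$ as exact. Forward differences with step $h$ have error at most $h\sqrt d$, uniformly in $x$. Since $\nabla u$ is Lipschitz, a sufficiently small $h$, depending only on $d,n,M,L,s$, makes their effect smaller than the stated bounds.

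Let $\Lambda\geqslant1$ bound the norms of all $\s I_l$ on vector-valued functions with the supremum norm. It depends only on $q$. Put $\eta=1/(6\Lambda)$ and $r=\eta/(2C_0)$, where $C_0\geqslant1$ is the absolute constant in the next proof. For $\tau\geqslant0$, let $\s U(\tau)$ consist of the $C^s$ functions $u$, in dimension at most $d$, with $\|D^ju\|\leqslant C$ for $3\leqslant j\leqslant s$ and
$$\|\nabla^2u(x)\|\leqslant\omega(x),\quad|\nabla u(x)|\leqslant(\tau+|x|)\,\omega(x),\quad\omega(x)=\min\{\eta,\ C_0(\tau+|x|)\}.$$
For such $u$, put $V=|x|^2/2+u$ and $J_u=\int e^{-nV}$, and let $\nu_u$ have density $e^{-nV}/J_u$. Since $\langle x,\nabla V\rangle\geqslant|x|^2/2-\tau^2$, both (F1) and (F2) apply.

\begin{lemma}\label{lem:loc}
The function \eqref{u} belongs to $\s U(0)$. If $d\leqslant cn$, then
$$\int e^{|x|}\,\big|f-e^{-nV}\big|\,\mathrm dx\leqslant e^{-nr^2/8}J_u.$$
\end{lemma}

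\noindent\emph{Proof}\quad On the unit ball, the $j$th derivative of $\ell-|x|^2/2$ has norm at most $|x|^{3-j}$ for $j=0,1,2$. The $j$th derivative of $\chi(|x|^2/r^2)$ has norm at most $C_jr^{-j}$ and vanishes for $|x|\geqslant2r$. The product rule gives $\|\nabla^2u(x)\|\leqslant C_0\min\{|x|,2r\}$, together with the bounds on higher derivatives. Integration from the origin gives the bound on $\nabla u$.

We have $\ell=V$ for $|x|\leqslant r$, and both functions are at least $r|x|/4$ elsewhere. For $n\geqslant16/r$, the integral in the lemma is therefore at most
$$e^{-nr^2/8}\int e^{-nr|x|/16}\mathrm dx\leqslant e^{-nr^2/8}\left(\frac{16\sqrt{2\pi ed}}{nr}\right)^d.$$
For $d\leqslant cn$ the last factor is at most $(\pi/n)^{d/2}$, which is at most $J_u$ because $V\leqslant|x|^2$.\qed

\medskip
Replacing $\mu_f$ by $\nu_u$ thus changes probabilities, expectations of $g\in\s G$, and the log normalizing constant by $O(e^{-cn})$. This is within a constant multiple of every upper bound to be proved, so we work with $\nu_u$.

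\begin{lemma}\label{lem:map}
Let $u\in\s U(\tau)$, and let $z_1,z_2,\ldots$ be independent $N(0,I/n)$ vectors. They can be coupled with $X\sim\nu_u$ so that
$$\|T_l(z_1,\ldots,z_{q+l})-X\|_2\leqslant C2^{-l}(\delta+\tau)^q\quad\text{for all }l\geqslant0.$$
Moreover, $\|D^jT_0\|\leqslant C$ for $1\leqslant j\leqslant q$.
\end{lemma}

\noindent\emph{Proof}\quad The map $T_0$ consists of boundedly many applications of $\nabla u$ and linear combinations with bounded scalar coefficients. Since $q+1\leqslant s$, the last assertion follows from the chain rule.

First consider one trajectory. Let $\Phi(x,z)=y(\pi/2)$ for the exact solution of \eqref{ode}, and put $R=\tau+|x|+|z|$. Both $\s K\phi$ and its derivative are bounded by $\|\phi\|_\infty$. The choice of $\eta$ then shows that $y$, $y'$, and all $y_j$ are bounded by $2R$, and that
\begin{equation}\label{growth}|\Phi_l(x,z)|\leqslant|z|+R/2.\end{equation}

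We claim that some $\phi$ with coordinates in $\s V_{q+1}$ satisfies
\begin{equation}\label{near}\|\nabla u(y)-\phi\|_{C^1}\leqslant CR^q.\end{equation}
For $R\geqslant1$ take $\phi=0$. For $R<1$, let $P$ be the Taylor polynomial of $\nabla u$ at zero of degree $q-1$. On a ball of radius $CR$,
$$|\nabla u-P|\leqslant CR^q,\quad\|\nabla^2u-DP\|\leqslant CR^{q-1},\quad\|DP\|\leqslant CR,\quad\|D^2P\|\leqslant C.$$
Put $v_0=y_0$ and $v_{j+1}=y_0-\s KP(v_j)$. The coordinates of $v_j$ lie in $\s V_j$. For $j\leqslant q$, induction gives $\|v_j\|_{C^1}\leqslant CR$ and
$$\|v_{j+1}-y\|_{C^1}\leqslant CR\|v_j-y\|_\infty+CR^q.$$
Hence $\|v_q-y\|_{C^1}\leqslant CR^q$, and $\phi=P(v_q)$ satisfies \eqref{near}.

With $\s P_0=0$, we have $\Id-\s I_l=(\Id-\s P_l)(\Id-\s I_0)$. The operator $\s I_0$ is bounded on $C^1$ and reproduces $\phi$. Thus \eqref{near} gives $\|(\Id-\s I_l)\nabla u(y)\|_\infty\leqslant C2^{-l}R^q$. Subtracting \eqref{ode} from \eqref{picard},
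$$\|y_{j+1}-y\|_\infty\leqslant\min\{1/2,CR\}\|y_j-y\|_\infty+C2^{-l}R^q.$$
After $q+l$ iterations we obtain
\begin{equation}\label{one}|\Phi_l(x,z)-\Phi(x,z)|\leqslant C2^{-l}R^q.\end{equation}

By \eqref{ode}, exact trajectories from $x$ and $\tilde x$ with the same $z$ stay within $2|x-\tilde x|$ of each other. Since $\cos(\pi/2)=0$, only the integral term contributes to their final difference. Therefore
\begin{equation}\label{contr}|\Phi(x,z)-\Phi(\tilde x,z)|\leqslant\min\{1/2,\ C(R+|\tilde x|)\}\,|x-\tilde x|.\end{equation}

The flow preserves volume and the energy $V(y)+|y'|^2/2$. Hence $\nu_u$ is invariant under $x\mapsto\Phi(x,z)$ with $z\sim N(0,I/n)$. Take a stationary sequence $X_i\sim\nu_u$ with $X_{i-1}=\Phi(X_i,z_i)$, and put $X=X_0$. Let $R_i=\tau+|X_i|+|Y_i|+|z_i|$, with $Y_i$ as in \eqref{T}. By (F2) and \eqref{growth}, $\|R_i\|_{2q}\leqslant C(\delta+\tau)$. By \eqref{one} and \eqref{contr},
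$$|Y_{i-1}-X_{i-1}|\leqslant\min\{1/2,CR_i\}|Y_i-X_i|+C2^{-l}R_i^q.$$
Iteration gives
$$|Y_0-X_0|\leqslant C2^{-l}\left\{R_1\cdots R_{q-1}R_{q+l}+\sum_{i=1}^{q+l}2^{-i}R_i^q\right\},$$
and H\"older's inequality finishes the proof.\qed

\begin{lemma}\label{lem:grid}
Let $F$ be a vector-valued $C^q$ function of at most $qd$ variables with $\|D^qF\|\leqslant1$, and let $Z\sim N(0,I/n)$. There is a random linear combination $\Omega$ of at most $C$ values of $F$, with nodes and coefficients not depending on $F$, such that
$$E\Omega=EF(Z)-QF,\qquad\|\Omega\|_2\leqslant C\delta^q.$$
\end{lemma}

\noindent\emph{Proof}\quad We have $F=\sum_SF_S$. First let $|S|\leqslant k$. Let $\zeta_S$ be the value at $Z$ of $F_S$ minus its tensor Lagrange interpolant at the nodes of $Q_S$. The Gauss--Hermite rule is interpolatory, so $E\zeta_S=EF_S(Z)-Q_SF_S$. The interpolation reproduces polynomials of degree below $q$, and $F_S$ depends on at most $k$ coordinates of scale $n^{-1/2}$. Taylor's theorem gives
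$$\|\zeta_S\|_2\leqslant Cn^{-q/2}\leqslant C\delta^qd^{-k}.$$

Next group the sets with more than $k$ elements according to the set $S$ of their $k$ smallest elements. Let $j=\max S$, with $j=0$ if $k=0$. The sum of the components in this group is
$$\prod_{i\in S}(\Id-O_i)\prod_{i\leqslant j,\ i\notin S}O_i\,\Big(\Id-\prod_{i>j}O_i\Big)F.$$
Write $\Delta_vF(z)=\{F(z+v)+F(z-v)\}/2-F(z)$, and let $Z_{>j}$ be $Z$ with its first $j$ coordinates set to zero. By independence and symmetry, the expectation of the group at $Z$ equals $E\xi_S$, where
$$\xi_S=\Big(\Delta_{Z_{>j}}\prod_{i\in S}\Delta_{Z_ie_i}F\Big)(0).$$
Each $\Delta_vF$ is an integral, of total weight at most one, of translates of $\partial_v^2F$. The same is true with $\partial_vF$ in place of $\partial_v^2F$. Since $q-2k\in\{1,2\}$,
$$|\xi_S|\leqslant|Z|^{q-2k}\prod_{i\in S}Z_i^2,\qquad\|\xi_S\|_2\leqslant C\delta^{q-2k}n^{-k}=C\delta^qd^{-k}.$$
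Put $\xi_S=0$ for $|S|<k$. Choose $S$ uniformly, independently of $Z$, among the $K\leqslant Cd^k$ sets with $|S|\leqslant k$. Then $\Omega=K(\zeta_S+\xi_S)$ has the required properties.\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th:det}}\quad Let $F=g\circ T_0$. Lemma \ref{lem:map} gives $\|D^qF\|\leqslant C$ and $|EF(Z)-\int g\,\mathrm d\nu_u|\leqslant C\delta^q$. Lemma \ref{lem:grid} gives $|EF(Z)-QF|\leqslant C\delta^q$. Each of the at most $Cd^{L-1}$ nodes requires at most $Cd$ density values.\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th:ran}}\quad Put $N=\lfloor cM/d\rfloor$, $l_*=\lceil\log_2\sqrt N\rceil$, and $N_l=\lceil N2^{-3l/2}\rceil$. Start from $Q(g\circ T_0)$ and add the average of $N$ copies of $\Omega$. For each $1\leqslant l\leqslant l_*$, add the average of $N_l$ copies of $g(T_l)-g(T_{l-1})$, where the two maps share their inputs. All copies are independent.

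The result is a weighted sum of values of $g$ with expectation $Eg(T_{l_*})$. By Lemma \ref{lem:map}, its bias is at most $C\delta^q/\sqrt N$. By Lemmas \ref{lem:map} and \ref{lem:grid}, its variance is at most
$$C\delta^{2q}\Big(N^{-1}+\sum_l4^{-l}N_l^{-1}\Big)\leqslant C\delta^{2q}/N.$$
The number of gradients is at most $C\{d^{L-1}+N+\sum_lN_l(l+1)^22^l\}\leqslant C(d^{L-1}+N)$. With suitable constants, this takes at most $M$ density values.\qed

\medskip
We turn to the lower bounds. For a tensor $A$ of order $j$, write $A(x)=\langle A,x^{\otimes j}\rangle$. Given pairs $(x_i,w_i)$, $i\leqslant M$, let $B\subset(\R^d)^{\otimes(L+1)}$ be spanned by the values of $x\mapsto x^{\otimes(L+1)}$ at the $x_i$ and its derivatives there in the directions $w_i$. The space $B$ consists of symmetric tensors and has dimension at most $2M$. Let $\Pi$ be the orthogonal projection onto $B$.

For $j=1,\ldots,d$, define tensors $U_j$ and $R_j$ of order $2L+1$ by
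$$\langle U_j,\alpha\otimes\beta\rangle=\langle\alpha\otimes e_j,\beta\rangle,\qquad
\langle R_j,\alpha\otimes\beta\rangle=\langle\alpha\otimes e_j,\Pi\beta\rangle,$$
where $\alpha$ has order $L$ and $\beta$ has order $L+1$. Put $H_j=U_j-R_j$.

\begin{lemma}\label{lem:fool}
Suppose $M\leqslant d^{L+1}/\{4(L+1)!\}$, and let $Z\sim N(0,I_d/n)$. Then $H_j(x_i)=\partial_{w_i}H_j(x_i)=0$ for all $i,j$, and
$$\|H_j\|\leqslant1,\qquad\sum_{j=1}^d|R_j|^2\leqslant2M,\qquad\sum_{j=1}^dE\,\partial_jH_j(Z)\geqslant\frac d2\,\delta^{2L}.$$
\end{lemma}

\noindent\emph{Proof}\quad We have $H_j(x)=\langle x^{\otimes L}\otimes e_j,(\Id-\Pi)x^{\otimes(L+1)}\rangle$. The second factor and its derivative in the direction $w_i$ vanish at $x_i$, which proves the first assertion. The norm bound holds because $\Id-\Pi$ is a contraction. Summing over an orthonormal basis of tensors $\alpha$ gives
$$\sum_j|R_j|^2=\sum_{j,\alpha}|\Pi(\alpha\otimes e_j)|^2=\dim B\leqslant2M.$$
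Finally, Gaussian integration by parts gives
$$\sum_jE\,\partial_jH_j(Z)=nE\sum_jZ_jH_j(Z)=n^{-L}E\big|(\Id-\Pi)G^{\otimes(L+1)}\big|^2.$$
Keeping only the highest Hermite component and using (F4), the last expectation is at least $d^{L+1}-2M(L+1)!\geqslant d^{L+1}/2$.\qed

\medskip
Let $a>0$ be a small constant, and assume $\delta\leqslant a$. Put $\rho=1$ if $q=2L$, and $\rho=\delta/a$ otherwise. Put $b=a\rho^{q-2L}$, so that $b\delta^{2L}=a^{1+2L-q}\delta^q$. For a tensor $A$ of order $2L+1$, define
$$u_A(x)=bA(x)\chi(|x|^2/\rho^2),\qquad\ell_A(x)=|x|^2/2+u_A(x).$$
If $\|A\|\leqslant1$, then, with $C$ independent of $a$,
\begin{equation}\label{uA}|\nabla u_A(x)|\leqslant Cb|x|^{2L},\qquad\|D^ju_A\|\leqslant Ca\rho^{q+1-j}\leqslant Ca\quad(2\leqslant j\leqslant s).\end{equation}
The last inequality uses that either $\rho=1$, or $\rho\leqslant1$ and $s=q+1$. For small $a$ it follows that $\|\nabla^2u_A\|\leqslant1/2$ and $\ell_A\in\s L_s$. We write $m(A)$, $E_A$, and $\Cov_A$ for the corresponding posterior quantities.

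\begin{lemma}\label{lem:sens}
If $a$ is sufficiently small, $\|A\|\leqslant1$, and $\|H\|\leqslant1$, then the derivative of $m(A)$ in the direction $H$ satisfies
$$\big|\partial_Hm(A)+bE\nabla H(Z)\big|\leqslant b\delta^{2L}/4.$$
\end{lemma}

\noindent\emph{Proof}\quad Differentiation gives $\partial_Hm(A)=-n\Cov_A(x,u_H)$, and integration by parts gives $E_A\nabla u_H=n\Cov_A(x+\nabla u_A,u_H)$. Hence
\begin{align*}
\partial_Hm(A)&=-E_A\nabla u_H+n\Cov_A(\nabla u_A,u_H)\\
&=-E\nabla u_H(Z)+\int_0^1n\Cov_{tA}(\nabla u_H,u_A)\,\mathrm dt+n\Cov_A(\nabla u_A,u_H).
\end{align*}
Take the inner product of each covariance term with a unit vector. By (F1), (F2), and \eqref{uA}, each of the last two terms has norm at most $Cab\delta^{2L}$. Also
$$|E\nabla u_H(Z)-bE\nabla H(Z)|\leqslant CbE\{|Z|^{2L}I(|Z|>\rho)\}\leqslant Cb\delta^{2L+1}/\rho\leqslant Cab\delta^{2L}.$$
Choosing $a$ small proves the lemma.\qed

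\medskip
\noindent\emph{Proof of Theorem \ref{th:minimax}}\quad The upper bounds are Theorems \ref{th:det} and \ref{th:ran} with $g(x)=x$. For the lower bounds, Lemmas \ref{lem:fool} and \ref{lem:sens} give, for any $M$ pairs and every $\|A\|\leqslant1$,
\begin{equation}\label{div}-\sum_{j=1}^d\partial_{H_j}m_j(A)\geqslant\frac d4\,b\delta^{2L}\geqslant cd\delta^q.\end{equation}

First consider a deterministic algorithm. Run it on $\ell_0=|x|^2/2$, and form the $H_j$ from the pairs it chooses. Take $j$ with $E\,\partial_jH_j(Z)\geqslant\delta^{2L}/2$. The algorithm receives the same observations for $\ell_{H_j}$ as for $\ell_0$, so its output is the same. Integrating Lemma \ref{lem:sens} along $tH_j$ gives $|m_j(H_j)-m_j(0)|\geqslant b\delta^{2L}/4$. One of the two errors is therefore at least $c\delta^q$.

Next consider a randomized algorithm. We follow Bakhvalov's (1959) method of averaging over a prior, and use integration by parts as in the van Trees inequality. Let $\xi=(v,N)$ have independent standard normal entries, where $v\in\R^d$ and $N$ has order $2L+1$. Set
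$$A=A(\xi)=c_1\Big(M^{-1/2}\sum_jv_jU_j+d^{-1/2}N\Big).$$
The $U_j$ do not depend on the algorithm, and $\|\sum_jv_jU_j\|\leqslant|v|$. Since $M\geqslant d$, (F3) lets us choose a constant $c_1\in(0,1]$ with $E\|A\|\leqslant1/2$. Thus $\psi(A)=\max\{1-\|A\|,0\}$ satisfies $E\psi\geqslant1/2$.

Fix the algorithm's random numbers and run it on $\ell_A$. If necessary, extend its rules arbitrarily to observations that cannot arise from $\s L_s$. Define
$$e^2=E\big\{|\hat m-m(A)|^2I(\|A\|\leqslant1)\big\}.$$
By Fubini's theorem it suffices to prove $e\geqslant c\delta^q\sqrt{d/M}$ for every such fixed choice. We may assume $e<\infty$.

Up to known constants, the observations are adaptively chosen linear functionals of $\xi$. Conditioning on them one at a time shows that, given all observations, the projection of $\xi$ onto their common kernel is standard normal on that kernel. The tensors $H_j$ and the output $\hat m$ are determined by the observations. Put
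$$\zeta_j=(\sqrt M\,e_j,\ -\sqrt d\,R_j).$$
Then $A(\zeta_j)=c_1H_j$, so $\zeta_j$ lies in the kernel by Lemma \ref{lem:fool}. The same lemma gives $\sum_j|\zeta_j|^2\leqslant3dM$.

Hold $\hat m$ fixed. The function $\phi_j=\{\hat m_j-m_j(A)\}\psi(A)$ is Lipschitz in $\xi$. Conditional Gaussian integration by parts along $\zeta_j$ yields
$$\sum_jE\{\phi_j\langle\xi,\zeta_j\rangle\}=c_1E\Big\{-\psi\sum_j\partial_{H_j}m_j+\sum_j(\hat m_j-m_j)\,\partial_{H_j}\psi\Big\}.$$
By the Cauchy--Schwarz inequality, the left side is at most $e\sqrt{3dM}$. We have $|\partial_{H_j}\psi|\leqslant I(\|A\|\leqslant1)$, so by \eqref{div} the right side is at least $c_1(cd\delta^q/2-e\sqrt d)$. Hence $e\geqslant c\delta^q\sqrt{d/M}$.\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th:marg}}\quad Here $q=2L$. First consider the upper bound for $e_{\rm J}$. With $u$ as in \eqref{u},
$$\log J_u=\frac d2\log\frac{2\pi}n-n\int_0^1W(\beta)\,\mathrm d\beta,\qquad W(\beta)=\int u\,\mathrm d\nu_{\beta u}.$$
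Let $T_0^\beta$ be the map for $\beta u\in\s U(0)$, and put $F^\beta=u\circ T_0^\beta$. The function $u$ has bounded derivatives, so Lemmas \ref{lem:map} and \ref{lem:grid} give $|QF^\beta-W(\beta)|\leqslant C\delta^q$.

By Lemma \ref{lem:map} and Taylor's theorem, $W(\beta)$ is also within $C\delta^q$ of the Gaussian expectation of the degree-$(q-1)$ Taylor polynomial of $F^\beta$ at zero. At zero input, all intermediate quantities in \eqref{picard} and \eqref{T} vanish. The chain rule therefore shows that this expectation is a polynomial in $\beta$ of bounded degree. A Gauss--Legendre rule with boundedly many nodes integrates that polynomial exactly and has positive weights. Applied to $QF^\beta$, it gives $\int_0^1W$ within $C\delta^q$ from $Cd^L$ density values.

Next consider the upper bound for $e_{\rm K}$. Write $x=(t,y)$ with $y\in\R^{d-1}$. The first marginal $\nu$ of $\nu_u$ has density proportional to
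\begin{equation}\label{marg}\exp\Big\{-\frac{nt^2}2-n\int_0^tw(v)\,\mathrm dv\Big\},\qquad w(t)=E\,\partial_1u(t,Y_t),\end{equation}
where $Y_t\sim\nu_{u(t,\cdot)}$ and $u(t,\cdot)\in\s U(|t|)$. The identity in (F2) gives $E|Y_t|^2\leqslant2\delta^2+2t^2$. Hence
\begin{equation}\label{clip}|w(t)|\leqslant\eta(|t|+E|Y_t|)\leqslant(\delta+|t|)/2.\end{equation}

Let $T_0^t$ be the map for $u(t,\cdot)$, and put $F^t(z)=\partial_1u(t,T_0^t(z))$. Its derivatives of orders $1$ to $q$, jointly in $(t,z)$, are bounded by $C$. Thus $t\mapsto EF^t(Z)$ has a bounded $q$th derivative. By Lemmas \ref{lem:map} and \ref{lem:grid}, this function is within $C(\delta+|t|)^q$ of both $w(t)$ and $QF^t$.

Interpolate $QF^t$ at $t=\delta,2\delta,\ldots,q\delta$ by a polynomial of degree $q-1$, and truncate the result to the range in \eqref{clip}. This uses $Cd^L$ density values and gives a function $\hat w$ with
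$$|\hat w(t)-w(t)|\leqslant C(\delta+|t|)^q.$$
Define $\hat\nu$ by \eqref{marg} with $\hat w$ in place of $w$. Since $t\{t+\hat w(t)\}\geqslant t^2/4-\delta^2$, (F1) and (F2) give
$$\mathrm{KL}(\hat\nu\,|\,\nu)\leqslant n\int(\hat w-w)^2\,\mathrm d\hat\nu\leqslant Cn\delta^{2q}.$$
Pinsker's inequality proves the upper bound.

For the lower bounds, run the algorithm on $\ell_0$ and project its pairs onto the last $d-1$ coordinates. Form $B$ from the projected pairs. Let $N$ be standard normal on the orthogonal complement of $B$ within the symmetric tensors of order $L+1$ on $\R^{d-1}$. This complement has dimension at least $cd^{L+1}$. Hence $E|N|\geqslant cd^{(L+1)/2}$, while $E\|N\|\leqslant C\sqrt d$ by (F3). It follows that there is a symmetric $A\perp B$ with $\|A\|=1$ and $|A|^2\geqslant cd^L$.

For a small constant $a$, put
$$h(y)=aA(y)\chi(|y|^2),\qquad\Psi(\beta)=\log\int\exp\{-n|y|^2/2-n\beta h(y)\}\,\mathrm dy,$$
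and let $E_\beta$ refer to the normalized integrand. We claim that
\begin{equation}\label{convex}\Psi''(\beta)=n^2\Var_\beta(h)\geqslant cn\delta^{2L},\qquad|\beta|\leqslant1.\end{equation}

The Gaussian Poincar\'e inequality and (F4) give
$$E_0|\nabla A|^2\geqslant n\Var_0(A)\geqslant n^{-L}|A|^2\geqslant c\delta^{2L}.$$
The cutoff changes this expectation by at most $C\delta^{2L+1}$. Thus $E_0|\nabla h|^2\geqslant c\delta^{2L}$ when $\delta$ is small. By (F1),
$$\Big|\frac{\mathrm d}{\mathrm d\beta}E_\beta|\nabla h|^2\Big|=n\big|\Cov_\beta(|\nabla h|^2,h)\big|\leqslant4\sup\|\nabla^2h\|\,E_\beta|\nabla h|^2.$$
Gronwall's inequality then gives $E_\beta|\nabla h|^2\geqslant c\delta^{2L}$ for $|\beta|\leqslant1$.

Let $\s Ah=\mathrm{tr}\,\nabla^2h-n\langle y+\beta\nabla h,\nabla h\rangle$. Integrating by parts twice, and using (F2),
$$E_\beta(\s Ah)^2=E_\beta|\nabla^2h|^2+nE_\beta\langle\nabla h,(I+\beta\nabla^2h)\nabla h\rangle\leqslant Cd\delta^{2L-2}+Cn\delta^{2L}\leqslant Cn\delta^{2L}.$$
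Since $E_\beta|\nabla h|^2=-\Cov_\beta(h,\s Ah)$, the Cauchy--Schwarz inequality gives $\Var_\beta(h)\geqslant c\delta^{2L}/n$. This proves \eqref{convex}. Replacing $A$ by $-A$ if necessary, assume $\Psi'(0)\geqslant0$. Then
\begin{equation}\label{slope}\Psi'(\beta)\geqslant c\beta n\delta^{2L},\qquad0\leqslant\beta\leqslant1.\end{equation}

Consider $\ell(t,y)=|x|^2/2+\lambda(t)h(y)$, with either $\lambda=1$ or $\lambda(t)=(1+\tanh t)/2$. Since $L+1\geqslant3$ and $a$ is small, both functions belong to $\s L_s$ and have Hessian eigenvalues in $[1/2,3/2]$. Since $A\perp B$, both produce the same observations as $\ell_0$. For $\lambda=1$, \eqref{slope} gives
$$\log J(\ell)-\log J(\ell_0)=\Psi(1)-\Psi(0)\geqslant cn\delta^{2L},$$
which proves the lower bound for $e_{\rm J}$.

For the other choice, the first coordinate $X_1$ has density proportional to $\exp\{-nt^2/2+\Gamma(t)\}$, where $\Gamma=\Psi\circ\lambda$. By \eqref{slope}, $\Gamma$ is nondecreasing and $\Gamma'\geqslant cn\delta^{2L}$ on $[-1,1]$. The Hessian bound implies that the conditional density of $X_1$ given $y$ is at most $\sqrt n$. Hence $P\{|X_1|\geqslant1/(4\sqrt n)\}\geqslant1/2$, and
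$$P(X_1>0)-P(X_1<0)=E\tanh\frac{\Gamma(|X_1|)-\Gamma(-|X_1|)}2\geqslant c\min\{1,\sqrt n\,\delta^{2L}\}.$$
Under $\ell_0$ this difference is zero. The two marginal distribution functions thus differ at zero by the required amount, although the algorithm gives the same output for both.\qed

\vspace{1cm}\noindent{\Large\bf References}

{\begin{description}
\footnotesize

\item Bakhvalov, N. S. (1959), On the approximate calculation of multiple integrals, \textit{Vestnik MGU}, 4, 3--18. English translation in \textit{Journal of Complexity}, 31 (2015), 502--516.

\item Bakry, D., Gentil, I., and Ledoux, M. (2014), \textit{Analysis and Geometry of Markov Diffusion Operators}, Springer.

\item Bilodeau, B., Stringer, A., and Tang, Y. (2024), Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference, \textit{Journal of the American Statistical Association}, 119, 690--700.

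\item Chen, Z. and Vempala, S. S. (2022), Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions, \textit{Theory of Computing}, 18(9), 1--18.

\item Dick, J., Rudolf, D., and Zhu, H. (2019), A weighted discrepancy bound of quasi-Monte Carlo importance sampling, \textit{Statistics and Probability Letters}, 149, 100--106.

\item Giles, M. B. (2008), Multilevel Monte Carlo path simulation, \textit{Operations Research}, 56, 607--617.

\item Hinrichs, A., Novak, E., Ullrich, M., and Wo\'zniakowski, H. (2014), The curse of dimensionality for numerical integration of smooth functions II, \textit{Journal of Complexity}, 30, 117--143.

\item Katsevich, A. (2023a), Tight bounds on the Laplace approximation accuracy in high dimensions, arXiv:2305.17604.

\item Katsevich, A. (2023b), The Laplace approximation accuracy in high dimensions: A refined analysis and new skew adjustment, arXiv:2306.07262.

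\item Katsevich, A. and Katsevich, A. (2026), High-dimensional Laplace asymptotics up to the concentration threshold, arXiv:2602.23151.

\item Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W., and Wo\'zniakowski, H. (2010), On decompositions of multivariate functions, \textit{Mathematics of Computation}, 79, 953--966.

\item Lee, Y. T., Song, Z., and Vempala, S. S. (2018), Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities, arXiv:1812.06243.

\item Lyons, T. and Victoir, N. (2004), Cubature on Wiener space, \textit{Proceedings of the Royal Society of London A}, 460, 169--198.

\item Math\'e, P. and Novak, E. (2007), Simple Monte Carlo and the Metropolis algorithm, \textit{Journal of Complexity}, 23, 673--696.

\item Novak, E. and Ritter, K. (1999), Simple cubature formulas with high polynomial exactness, \textit{Constructive Approximation}, 15, 499--522.

\item Schillings, C., Sprungk, B., and Wacker, P. (2020), On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems, \textit{Numerische Mathematik}, 145, 915--971.

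\item Smolyak, S. A. (1963), Quadrature and interpolation formulas for tensor products of certain classes of functions, \textit{Soviet Mathematics Doklady}, 4, 240--243.

\item Stroud, A. H. (1971), \textit{Approximate Calculation of Multiple Integrals}, Prentice-Hall.

\item Tomioka, R. and Suzuki, T. (2014), Spectral norm of random tensors, arXiv:1407.1870.

\item Xiong, S. (2025), Discretization approximation: An alternative to Monte Carlo in Bayesian computation, arXiv:2512.11475.

\end{description}}

\end{document}
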